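# A short proof of Tseng's theorem on the Fischer–Burmeister merit function for semi-definite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that the squared norm of the matrix Fischer–Burmeister function is differentiable everywhere and gives a merit function for the semi-definite complementarity problem. When the data $F,G$ are differentiable, he also found a descent direction at every non-solution where $\nabla G$ is invertible and $\nabla G^{-1}\nabla F$ is positive semi-definite. We give a short, self-contained proof of this theorem, including the gradient formula. The perturbation analysis of the square root at a singular matrix is replaced by one exact identity and an elementary Lipschitz estimate. The same argument treats the squared norm of the positive part of the Fischer–Burmeister function. It also shows that both squared norms have Lipschitz gradients, with a constant independent of the dimension.

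*Keywords:* Semi-definite complementarity problems; Merit functions; Fischer–Burmeister function; Matrix square root

## 1. Introduction

The Fischer–Burmeister function [2] turns a nonlinear complementarity problem with smooth data into a smooth unconstrained minimization problem, whose stationary points are solutions in the monotone case [4]. Tseng [13] carried this theory over to the cone of positive semi-definite matrices. Several merit functions are studied in [13], but its central result, and the one that called for new arguments, concerns the Fischer–Burmeister function ([13], Lemma 6.3 and Proposition 6.1). The obstacle is that the matrix square root is not differentiable at singular matrices. We show here that the theorem can be proved without differentiating or expanding the square root at any point.

The setting is as follows. Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal structure, and let $\mathcal K$ be the cone of its positive semi-definite (psd) elements. For real matrices of any size, including column vectors, put $\langle x,y\rangle:=\operatorname{tr}[x^{\mathrm T}y]$ and $\|x\|:=\langle x,x\rangle^{1/2}$. Given $F,G:\mathcal S\to\mathcal S$, the semi-definite complementarity problem asks for $x\in\mathcal S$ with

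$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K,\qquad \langle F(x),G(x)\rangle=0. \tag{1}$$

A merit function is a nonnegative function whose zeros are exactly the solutions of (1). The one in Tseng's theorem is

$$f(x):=\psi(F(x),G(x)), \tag{2}$$

where

$$\psi(a,b):=\tfrac12\|\phi(a,b)\|^2,\qquad \phi(a,b):=(a^2+b^2)^{1/2}-a-b. \tag{3}$$

Tseng's proof that $\psi$ is differentiable rests on a perturbation lemma for $(c^2+w)^{1/2}$ ([13], Lemma 6.2). There the increment is split into blocks along the range and nullspace of $c$, and the blocks are estimated by a limiting argument and two uses of the implicit function theorem. Later work established finer properties. Sun and Sun [12] proved that $\phi$ is Lipschitz and strongly semismooth. Sim, Sun and Ralph [11] started from Tseng's gradient formula and proved that $\nabla\psi$ is Lipschitz; see [6,10] for extensions to symmetric cones. Zhang, Zhang and Pang [14] computed the directional derivative of $\phi$. The gradient formula could be recovered from such results, but that route again needs a first-order expansion of the square root at singular points.

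Our proof needs only a bound on the size of the increment of $c=(a^2+b^2)^{1/2}$. We write $\phi(a,b)=cg+gc$, square the equation defining the perturbed root, and take the inner product with $g$. This expresses the increment of $\psi$ as a linear term plus an explicit quadratic remainder (Eq. (11)). Singular and nonsingular points are treated alike. To our knowledge this proof of differentiability is new, although its ingredients are known. In particular, the matrix $g$ and the trace computation behind the descent property come from [13], and the bound on the increment is a case of the Araki–Yamagami inequality [1]. All of these ingredients are proved below.

Section 2 contains the whole proof of Tseng's theorem. Sections 3 and 4 are supplements, on a merit function of Luo and Tseng [8] and on Lipschitz continuity of the gradients.

Throughout, differentiability is in the Fréchet sense, a star denotes the adjoint, and $\nabla F(x)$ is the adjoint of the derivative of $F$ at $x$. A linear map $A$ on $\mathcal S$, not necessarily self-adjoint, is called positive semi-definite if $\langle y,Ay\rangle\ge0$ for all $y$. For symmetric $x$, put $|x|:=(x^2)^{1/2}$. By the spectral theorem, $|x|\pm x$ are psd and $|x|$ has the same norm as $x$. For psd matrices $x,y$,

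$$\langle x,y\rangle=\|x^{1/2}y^{1/2}\|^2\ge0,\quad\text{with equality only if } xy=0. \tag{4}$$

For $x,y\in\mathcal S$, put $L_x[y]:=xy+yx$. Cyclicity of the trace shows that $L_x$ is self-adjoint on $\mathcal S$.

## 2. The Fischer–Burmeister merit function

This section proves Tseng's theorem, stated as Lemma 2.2 and Proposition 2.1. Two classical facts about square roots come first. Part (a) below goes back to Löwner [7]; see also [13], Lemma 6.1(c). Part (b) is a case of the inequality of Araki and Yamagami [1]; see also Kittaneh [5]. Its proof uses the standard symmetric dilation, which Sun and Sun [12] also applied to $\phi$.

**Lemma 2.1.** *(a) If $c\in\mathcal K$ and $a\in\mathcal S$ satisfy $\|a\xi\|\le\|c\xi\|$ for all $\xi\in\mathbb R^n$, then $c-a\in\mathcal K$.*

*(b) If $a,b,a',b'\in\mathcal S$, $c:=(a^2+b^2)^{1/2}$ and $c':=(a'^2+b'^2)^{1/2}$, then*

$$\|c'-c\|^2\le2\big(\|a'-a\|^2+\|b'-b\|^2\big).$$

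**Proof.** (a). Otherwise $a\xi=c\xi+\lambda\xi$ for some unit vector $\xi$ and some $\lambda>0$. Then $\|a\xi\|^2=\|c\xi\|^2+2\lambda\,\xi^{\mathrm T}c\xi+\lambda^2>\|c\xi\|^2$, contrary to the hypothesis.

(b). Consider the symmetric matrices

$$M:=\begin{bmatrix}0&a&b\\ a&0&0\\ b&0&0\end{bmatrix},\qquad N:=\begin{bmatrix}0&a'&b'\\ a'&0&0\\ b'&0&0\end{bmatrix}.$$

The matrix $M^2$ is block diagonal with leading block $c^2$, so $|M|$ has leading block $c$. Likewise $|N|$ has leading block $c'$. By (4),

$$
\begin{aligned}
\|M-N\|^2-\big\||M|-|N|\big\|^2&=2\langle|M|,|N|\rangle-2\langle M,N\rangle\\
&=\langle|M|-M,|N|+N\rangle+\langle|M|+M,|N|-N\rangle\ge0.
\end{aligned}
$$

Hence $\|c'-c\|^2\le\big\||M|-|N|\big\|^2\le\|M-N\|^2=2(\|a'-a\|^2+\|b'-b\|^2)$. □

For $c\in\mathcal K$, let $\mathcal S_c:=\{x\in\mathcal S:\ker c\subset\ker x\}$. The map $L_c$ sends this subspace into itself and is injective on it. Indeed, if $x\in\mathcal S_c$ and $L_c[x]=0$, then $2\|c^{1/2}x\|^2=\langle x,L_c[x]\rangle=0$. The range of $x$ then lies in $\ker c\subset\ker x$, so $x^2=0$ and $x=0$. We write $L_c^{-1}$ for the inverse of $L_c$ on $\mathcal S_c$.

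When $c=(a^2+b^2)^{1/2}$ with $a,b\in\mathcal S$, we have

$$\|c\xi\|^2=\|a\xi\|^2+\|b\xi\|^2\qquad\forall\xi\in\mathbb R^n. \tag{5}$$

Thus $a$, $b$ and $\phi(a,b)$ belong to $\mathcal S_c$, and Lemma 2.1(a) gives

$$c-a\in\mathcal K,\qquad c-b\in\mathcal K. \tag{6}$$

The next lemma contains [13], Lemma 6.3. The main simplification is in part (b). The use of (6) in part (a) is familiar from second-order cones (cf. [3]), and the inequality in part (c) is proved as in [13].

**Lemma 2.2.** *Let $\psi$ be given by (3). For $a,b\in\mathcal S$, put $c:=(a^2+b^2)^{1/2}$, $r:=c-a-b$ and $g:=L_c^{-1}[r]$.*

*(a) $\psi(a,b)\ge0$, with equality if and only if $a,b\in\mathcal K$ and $\langle a,b\rangle=0$.*

*(b) $\psi$ is differentiable at $(a,b)$, and*

$$\nabla_a\psi(a,b)=L_{a-c}[g],\qquad\nabla_b\psi(a,b)=L_{b-c}[g]. \tag{7}$$

*(c) $\langle\nabla_a\psi(a,b),\nabla_b\psi(a,b)\rangle\ge\|rg\|^2$, and $rg\ne0$ whenever $\psi(a,b)>0$.*

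**Proof.** (a). If $r=0$, then $a=c-b$ and $b=c-a$ lie in $\mathcal K$ by (6), and $2\langle a,b\rangle=\|a+b\|^2-\|c\|^2=0$. Conversely, let $a,b\in\mathcal K$ and $\langle a,b\rangle=0$. Then $ab=ba=0$ by (4), so $a+b$ is the psd square root of $a^2+b^2$. That is, $r=0$.

(b). For $u,v\in\mathcal S$, put $\varepsilon:=(\|u\|^2+\|v\|^2)^{1/2}$ and

$$z:=\big((a+u)^2+(b+v)^2\big)^{1/2}-c,\qquad h:=z-u-v.$$

Then $\phi(a+u,b+v)=r+h$, and Lemma 2.1(b) gives

$$\|z\|\le\sqrt2\,\varepsilon,\qquad\|h\|\le2\sqrt2\,\varepsilon. \tag{8}$$

Expanding $(c+z)^2=(a+u)^2+(b+v)^2$ gives $L_c[z]=L_a[u]+L_b[v]+u^2+v^2-z^2$, or

$$L_c[h]=L_{a-c}[u]+L_{b-c}[v]+u^2+v^2-z^2. \tag{9}$$

Take the inner product of (9) with $g$. Since each $L_x$ is self-adjoint,

$$\langle L_c[g],h\rangle=\langle L_{a-c}[g],u\rangle+\langle L_{b-c}[g],v\rangle+\langle g,u^2+v^2-z^2\rangle. \tag{10}$$

As $L_c[g]=r$ and $\frac12\|r+h\|^2-\frac12\|r\|^2=\langle r,h\rangle+\frac12\|h\|^2$, we obtain the exact identity

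$$
\begin{aligned}
\psi(a+u,b+v)-\psi(a,b)={}&\langle L_{a-c}[g],u\rangle+\langle L_{b-c}[g],v\rangle\\
&+\langle g,u^2+v^2-z^2\rangle+\tfrac12\|h\|^2.
\end{aligned}\tag{11}
$$

The matrix $g$ does not depend on $(u,v)$, so the second line is $O(\varepsilon^2)$ by (8). This proves (b).

(c). Put $p:=c-a$ and $q:=c-b$. From $c^2=a^2+b^2$ we get

$$pq+qp=2c^2-L_c[a+b]+ab+ba=r^2.$$

By (6), $p$ and $gqg$ are psd. Hence (7) and (4) give

$$
\begin{aligned}
\langle\nabla_a\psi(a,b),\nabla_b\psi(a,b)\rangle&=\operatorname{tr}[(pg+gp)(qg+gq)]\\
&=2\langle p,gqg\rangle+\operatorname{tr}[g(pq+qp)g]\ge\|rg\|^2.
\end{aligned}
$$

Finally, $\psi(a,b)=\frac12\langle cg+gc,r\rangle=\langle c,rg\rangle$, so $rg=0$ forces $\psi(a,b)=0$. □

The chain rule now yields [13], Proposition 6.1.

**Proposition 2.1.** *Let $f$ be given by (2) and (3).*

*(a) $f$ is nonnegative on $\mathcal S$, and its zeros are exactly the solutions of (1).*

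*(b) If $F$ and $G$ are differentiable on $\mathcal S$, then $f$ is differentiable on $\mathcal S$, with*

$$\nabla f(x)=\nabla F(x)\nabla_a\psi(F(x),G(x))+\nabla G(x)\nabla_b\psi(F(x),G(x)).$$

*(c) Suppose in addition that, at a point $x$, $\nabla G(x)$ is invertible and $\nabla G(x)^{-1}\nabla F(x)$ is positive semi-definite. Put*

$$d(x):=-(\nabla G(x)^{-1})^*\nabla_a\psi(F(x),G(x)).$$

*If $f(x)>0$, then $\langle d(x),\nabla f(x)\rangle<0$, and in particular $\nabla f(x)\ne0$.*

**Proof.** Part (a) is Lemma 2.2(a), and part (b) follows from Lemma 2.2(b) and the chain rule. For (c), evaluate the partial gradients of $\psi$ at $(F(x),G(x))$. By (b),

$$\langle d(x),\nabla f(x)\rangle=-\langle\nabla_a\psi,\nabla G(x)^{-1}\nabla F(x)\nabla_a\psi\rangle-\langle\nabla_a\psi,\nabla_b\psi\rangle.$$

The first inner product on the right is nonnegative by hypothesis. The second is positive when $f(x)>0$, by Lemma 2.2(c). □

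## 3. The Luo–Tseng merit function

Tseng uses his perturbation lemma a second time, to analyze

$$\psi_+(a,b):=\tfrac12\big\|[\phi(a,b)]_+\big\|^2,$$

where $[r]_+:=\frac12(r+|r|)$ is the projection of $r$ onto $\mathcal K$. In this section we show that Eq. (10) serves here as well.

We need a standard estimate for projections (cf. [9]). For $r,h\in\mathcal S$, $s:=[r]_+$ and $s':=[r+h]_+$,

$$0\le\tfrac12\|s'\|^2-\tfrac12\|s\|^2-\langle s,h\rangle\le\tfrac12\|h\|^2. \tag{12}$$

To check it, note that $s,\ s-r\in\mathcal K$ and $\langle s,r\rangle=\|s\|^2$, and likewise for $s'$ and $r+h$. By (4),

$$\|s\|^2+\langle s,h\rangle=\langle s,r+h\rangle\le\langle s,s'\rangle\le\tfrac12\|s\|^2+\tfrac12\|s'\|^2,$$

which is the left inequality. Also $\|s'\|^2=\langle s',r+h\rangle\le\langle s',s+h\rangle$, so $\|s'\|\le\|s+h\|$, which is the right inequality.

The following is [13], Lemma 7.2.

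**Lemma 3.1.** *For $a,b\in\mathcal S$, put $c:=(a^2+b^2)^{1/2}$, $r:=c-a-b$ and $s:=[r]_+$. Then $s\in\mathcal S_c$, and with $g:=L_c^{-1}[s]$ we have:*

*(a) $\psi_+(a,b)=0$ and $\langle a,b\rangle\le0$ hold together if and only if $a,b\in\mathcal K$ and $\langle a,b\rangle=0$.*

*(b) $\psi_+$ is differentiable at $(a,b)$, with $\nabla_a\psi_+(a,b)=L_{a-c}[g]$ and $\nabla_b\psi_+(a,b)=L_{b-c}[g]$.*

*(c) $\langle\nabla_a\psi_+(a,b),\nabla_b\psi_+(a,b)\rangle\ge\|rg\|^2$, and $rg\ne0$ whenever $\psi_+(a,b)>0$.*

*(d) $\langle a,\nabla_a\psi_+(a,b)\rangle+\langle b,\nabla_b\psi_+(a,b)\rangle=2\psi_+(a,b)$.*

**Proof.** The spectral theorem gives $\|s\xi\|\le\|r\xi\|$ for all $\xi$. Since $r\in\mathcal S_c$, also $s\in\mathcal S_c$.

(a). If $s=0$, then $-r\in\mathcal K$. By (6), $a=(c-b)-r$ and $b=(c-a)-r$ lie in $\mathcal K$, so $\langle a,b\rangle\ge0$ by (4). This gives one implication, and Lemma 2.2(a) gives the other.

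(b). Use the notation of the proof of Lemma 2.2(b). By (12) and (8), the increment of $\psi_+$ is $\langle L_c[g],h\rangle+O(\varepsilon^2)$. Eq. (10) holds for every $g\in\mathcal S$, and its last term is $O(\varepsilon^2)$ by (8).

(c). The trace computation in Lemma 2.2(c) also holds for every $g\in\mathcal S$. Moreover, $\psi_+(a,b)=\frac12\langle s,r\rangle=\langle c,rg\rangle$.

(d). Differentiate the identity $\psi_+(ta,tb)=t^2\psi_+(a,b)$, $t>0$, at $t=1$. □

We can now treat the merit function built from $\psi_+$, following the argument of [13], Proposition 7.1.

**Proposition 3.1.** *Let $\psi_0:\mathbb R\to\mathbb R$ be differentiable, with $\psi_0(t)=0$ for $t\le0$ and $\psi_0'(t)>0$ for $t>0$. Then Proposition 2.1 remains true when $\psi$ is replaced throughout by*

$$\tilde\psi(a,b):=\psi_0(\langle a,b\rangle)+\psi_+(a,b).$$

**Proof.** Parts (a) and (b) follow from Lemma 3.1(a), (b). For (c), the proof of Proposition 2.1 applies once we know that $\langle\nabla_a\tilde\psi,\nabla_b\tilde\psi\rangle>0$ wherever $\tilde\psi>0$. Put $t:=\langle a,b\rangle$ and $\alpha:=\psi_0'(t)$. By Lemma 3.1(d),

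$$
\begin{aligned}
\langle\nabla_a\tilde\psi,\nabla_b\tilde\psi\rangle&=\langle\alpha b+\nabla_a\psi_+,\ \alpha a+\nabla_b\psi_+\rangle\\
&=\alpha^2t+2\alpha\psi_++\langle\nabla_a\psi_+,\nabla_b\psi_+\rangle.
\end{aligned}
$$

All three terms are nonnegative, by the hypotheses on $\psi_0$ and Lemma 3.1(c). The first is positive if $t>0$, and the last is positive if $\psi_+>0$. □

In [13], Proposition 7.1(d), the function $\psi_0$ is assumed to be strictly increasing on $[0,\infty)$, but the proof uses $\psi_0'(t)>0$ for $t>0$. The latter condition is needed. For example, take $n=1$, $F(x)=G(x)=x$ and $\psi_0(t)=\int_0^{\max\{t,0\}}\tau(\tau-1)^2\,d\tau$. The merit function equals $\psi_0(x^2)$ for $x>0$, so $x=1$ is stationary without being a solution.

## 4. Lipschitz continuity of the gradients

Because the remainder in (11) is explicit, it can be bounded uniformly in $(a,b)$. This gives the theorem of Sim, Sun and Ralph [11] with an absolute constant, together with its analogue for $\psi_+$. We give $\mathcal S\times\mathcal S$ the norm $(\|u\|^2+\|v\|^2)^{1/2}$.

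**Proposition 4.1.** *For every $n$ and every block structure, $\nabla\psi$ and $\nabla\psi_+$ are Lipschitz continuous on $\mathcal S\times\mathcal S$ with constant $17$.*

**Proof.** Let $\chi$ be $\psi$ or $\psi_+$, and fix $w=(a,b)$. With $c$ and $r$ as before, let $s$ be $r$ or $[r]_+$ accordingly, and put $g:=L_c^{-1}[s]$. By (5), $\|s\xi\|\le\|r\xi\|\le3\|c\xi\|$ for all $\xi$. Thus $3c\pm s\in\mathcal K$ by Lemma 2.1(a).

Let $\xi$ be an eigenvector of $g$ with eigenvalue $\gamma\ne0$. Since $g\in\mathcal S_c$, we have $c\xi\ne0$, and so $\xi^{\mathrm T}c\xi>0$. From $2\gamma\,\xi^{\mathrm T}c\xi=\xi^{\mathrm T}s\xi$ we get $|\gamma|\le\frac32$. Therefore $|\langle g,y^2\rangle|\le\frac32\|y\|^2$ for all $y\in\mathcal S$. Using (8) with (11), or with (10) and (12), we find for all $k=(u,v)$ that

$$|\chi(w+k)-\chi(w)-\langle\nabla\chi(w),k\rangle|\le\tfrac32\cdot3\|k\|^2+4\|k\|^2=\tfrac{17}2\|k\|^2. \tag{13}$$

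The rest is a standard argument. Let $w'=w+2\delta$ with $\delta\ne0$, and let $\eta\in\mathcal S\times\mathcal S$ satisfy $\|\eta\|=\|\delta\|$. Expand $\chi(w+\delta+\eta)-\chi(w+\delta-\eta)$ by (13), once about $w$ and once about $w'$. Comparing the two expansions gives

$$2\langle\nabla\chi(w')-\nabla\chi(w),\eta\rangle\le17\big(\|\delta+\eta\|^2+\|\delta-\eta\|^2\big)=68\|\delta\|^2.$$

Maximizing over $\eta$ yields $\|\nabla\chi(w')-\nabla\chi(w)\|\le34\|\delta\|=17\|w'-w\|$. □

## 5. Questions for future research

The argument suggests two questions.

Q1: What is the best constant in Proposition 4.1? The ray $a=b<0$ for $n=1$ shows that it is at least $3+2\sqrt2$.

Q2: The derivation of Eqs. (9)–(11) uses only squares and the self-adjoint maps $L_x$, which are available in any Euclidean Jordan algebra. Our proof of Lemma 2.1(b), however, uses matrices. Is there an equally short substitute that would simplify the smoothness results of [6,10]?
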